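# On the Price of Monotonicity in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a conformal predictor on more data can enlarge its prediction sets. We determine what it costs to rule this out. Call a predictor monotone if its expected set size is non-increasing in the sample size $n$ under every distribution. In elementary regression and classification models, split conformal prediction comes within $O(1/n)$ of the optimal size. We prove that every monotone conformal predictor misses the optimum by order $n^{-3/4}$ infinitely often, at all but countably many parameter values. The exponent persists if coverage is required only for i.i.d. data. Conversely, for any non-conformity function on a label space of finite measure, we construct a monotone conformal predictor that attains the rate $n^{-3/4}$ under every regular distribution, with no logarithmic factor.

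## 1 INTRODUCTION

Consider a vendor that supplies a conformal prediction system, and a client who must decide whether to pay for more labeled data. The error guarantee holds at every sample size, so the purchase has to be justified by smaller prediction sets.

The client's first question is: *can more data make the sets larger?* Dhillon et al. [2024] derived a finite-sample formula for the expected size of split conformal sets, and left its dependence on the number of calibration data unresolved. In one of their experiments, doubling the calibration data raised the average size from 4.79 to 5.25, although with high variability. A short calculation in Section 2 confirms that the expected size can increase.

The client may then ask: *can the vendor guarantee that this never happens, and at what price?* Like the error guarantee, this promise should hold for every distribution and every sample size. For point classification, such a promise is known to be almost free at the worst-case rate [Bousquet et al., 2022].

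We show that for prediction sets the promise can be kept, but it changes the rate of convergence from $n^{-1}$ to exactly $n^{-3/4}$. The loss occurs even when the non-conformity function is optimal and the data come from a smooth one-parameter model.

Our contributions are:

- We prove the $n^{-3/4}$ lower bound for all monotone conformal predictors, including full conformal predictors with learned scores (cf. Section 4).
- We show that no distribution-free predictor of any other kind achieves a better exponent (cf. Section 4.2).
- We construct a monotone conformal predictor that matches the lower bound and is competitive with split conformal prediction under every distribution (cf. Section 5).

## 2 BACKGROUND

Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, fix $\alpha\in(0,1)$, and write $q=1-\alpha$. A *predictor* is a sequence of jointly measurable, possibly randomized sets $\hat C_n(X_{n+1};Z_{1:n})\subseteq\mathcal Y$. We call it *conformal* if
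$$\mathbb P\{Y_{n+1}\in\hat C_n(X_{n+1};Z_{1:n})\}\ge q\tag{1}$$
for all $n$ and all exchangeable $Z_{1:n+1}$. This includes split and full conformal prediction with any score [Vovk et al., 2005].

Let $|\cdot|$ be the Lebesgue or counting measure, and let $S_n(P)=\mathbb E|\hat C_n(X_{n+1};Z_{1:n})|$ for data drawn i.i.d. from $P$. The predictor is *monotone* if
$$S_{n+1}(P)\le S_n(P)\quad\text{for all $n$ and all $P$.}$$

**Size curve.** Suppose that $0<|\mathcal Y|<\infty$, and fix a non-conformity function $R(x,y)$. Ties between scores are broken throughout by independent uniform variables. We call $R(X,Y)$ a *real score*. A *decoy score* is $R(X,Y')$, with $Y'$ uniform on $\mathcal Y$ and independent of $X$.

Let $F$ be the distribution function of a tie-broken real score. Then $U=F(R(X,Y))$ is uniform on $[0,1]$. The *size curve* $s:\mathbb R\to[0,1]$ is the distribution function of $U'=F(R(X,Y'))$.

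Thresholding at the $k$'th smallest of $m$ calibration scores gives coverage $k/(m+1)$. The expected size, divided by $|\mathcal Y|$, is the probability that a decoy is accepted:
$$\mathbb E\,s(U_{(k)})=\mathbb E\,H_{m,k}(U'),\qquad H_{m,k}(v)=\mathbb P\{U_{(k)}\ge v\}.\tag{2}$$
Here $U_{(k)}$ is the $k$'th smallest of $m$ uniforms. On $[0,1]$ we have $H_{m,k}(v)=\mathbb P\{\mathrm{Bin}(m,v)\le k-1\}$, so this is Theorem 1 of Dhillon et al. [2024]. Split conformal prediction takes $m=n$ and $k=\lceil q(n+1)\rceil$.

We call $P$ *regular* if there are constants $b,\kappa$ such that
$$|s(u)-s(q)-b(u-q)|\le\kappa(u-q)^2\quad\text{for all }u\in\mathbb R.\tag{3}$$
It suffices that $s$ is twice differentiable at $q$. By Equation (2), split conformal prediction then has expected size $|\mathcal Y|s(q)+O(1/n)$.

Split conformal prediction is not monotone. For example, take $\mathcal Y=[0,1]$, $R(x,y)=y$ and $\mathbb P\{Y\le t\}=1-\sqrt{1-t}$, so that $s(u)=2u-u^2$ on $[0,1]$. When $\alpha(n+1)$ is an integer, the expected size is $1-\alpha^2-\alpha q/(n+2)$, which increases with $n$.

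## 3 RELATED WORK

Level sets of the conditional density are the smallest prediction sets [Lei et al., 2013, Sadinle et al., 2019], and the corresponding conformal predictor is optimal in finite samples [Hoff, 2023, Tibshirani et al., 2026]. The last of these papers also expresses expected size through a uniformly drawn label, as we do. Das et al. [2026] study how to divide a sample between training and calibration. Vovk [2025] compares conformal predictors with the larger class that is valid only for i.i.d. data. None of these works imposes monotonicity.

Monotone learning curves go back to Devroye et al. [1996]. Pestov [2022] constructed a monotone, universally consistent classifier. Bousquet et al. [2022] made any classifier monotone at an additive cost of $O(\sqrt{\ln n/n})$ and a constant factor in sample size. Mhammedi [2021] retained fast rates with monotonicity that holds with high probability, or in expectation up to a small additive term. Viering and Loog [2021] discuss whether monotonicity must be traded against speed. We know of no earlier result that identifies such a trade-off with matching bounds.

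Our construction borrows two ideas from this literature. One is to update only after a successful test [Viering et al., 2020]. The other is to pay for mistaken updates with noise that is gradually withdrawn [Bousquet et al., 2022]. The test that reaches the rate $n^{-3/4}$ is new to our knowledge, as is the lower bound. The exponent is that of the local oscillations of the empirical process [Bahadur, 1966, Kiefer, 1967]. The last step of the lower bound is a superefficiency argument in the tradition of Le Cam [1953].

## 4 THEORETICAL QUANTIFICATION

We prove the lower bound in two families $(P_\sigma)_{\sigma\in[1,2]}$ with conditional densities $p_\sigma$.

- **Regression.** The feature is constant, $\mathcal Y$ is $[-1,1]$ or $\mathbb R$, and $p_\sigma(y)\propto e^{-y^2/(2\sigma^2)}$. Let $R(x,y)=|y|$, the $l_1$ loss.
- **Classification.** The feature is uniform on $[-1,1]$, $\mathcal Y=\{-1,1\}$, and $p_\sigma(y\mid x)=1/(1+e^{-xy/\sigma})$. Let $R(x,y)=-xy$, which is equivalent to the LAC score of Sadinle et al. [2019]. Here we assume $\alpha\le1/4$.

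In both families, the smallest set with coverage $q$ is
$$C^*_\sigma=\{R<t_\sigma\}=\{p_\sigma>\lambda_\sigma\},$$
where $t_\sigma>0$ is the $q$-quantile of the score. Denote its expected size by $S^*_\sigma$. When $|\mathcal Y|<\infty$, every $P_\sigma$ is regular and $S^*_\sigma=|\mathcal Y|s(q)$. Split conformal prediction then has expected size $S^*_\sigma+O(1/n)$.

No monotone conformal predictor can match this rate, even if it is designed for the family. The proof is in Appendix A.1.

**Theorem 1 (Lower bound).** *For each of these families there is $c>0$, depending only on the family and $\alpha$, such that every monotone conformal predictor satisfies*
$$\limsup_{n\to\infty}\;n^{3/4}\big(S_n(P_\sigma)-S^*_\sigma\big)\ge c$$
*for all but countably many $\sigma\in[1,2]$.*

### 4.1 Insights

**The exponent.** The following heuristic explains the rate. A threshold calibrated on $n$ points fluctuates over a window of probability $n^{-1/2}$, which holds about $\sqrt n$ points. The density in this window can change by a relative amount $n^{-1/4}$ without being detected. Such a change bends the size curve by $n^{-3/4}$, in either direction. This outweighs the gain of order $1/n$ from doubling the sample.

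**The argument.** The proof assumes nothing about the form of the sets. If the excess size is much smaller than $n^{-3/4}$, monotonicity under both directions of perturbation nearly freezes the probability of including the window from time $n$ onward. The predictor must therefore know at time $n$ whether the window belongs to the optimal set, which $n$ observations cannot reveal.

**The perturbations.** Monotonicity is used only for distributions whose joint density is within a factor $e$ of that of some $P_\sigma$. Atoms and heavy tails play no role.

### 4.2 Validity for I.I.D. Data

One might try to escape Theorem 1 by giving up validity under exchangeability. This does not improve the exponent. The proof is in Appendix A.2.

**Theorem 2 (Lower bound for all distribution-free predictors).** *Take either family with $|\mathcal Y|<\infty$. Let a monotone predictor satisfy Equation (1) for all i.i.d. data. Then, for all but countably many $\sigma$ and every $\gamma>0$,*
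$$\limsup_{n\to\infty}\;n^{3/4+\gamma}\big(S_n(P_\sigma)-S^*_\sigma\big)=\infty.$$

## 5 MONOTONE CALIBRATION

We now fix any non-conformity function and assume $0<|\mathcal Y|<\infty$. This covers classification and regression with bounded labels. We normalize so that $|\mathcal Y|=1$.

A *rule* $\rho$ consists of a calibration size $m$ and a random rank $k\in\{0,\dots,m+1\}$ with $\mathbb Ek\ge q(m+1)$. It thresholds at the $k$'th smallest calibration score, with $k=0$ giving $\emptyset$ and $k=m+1$ giving $\mathcal Y$. Every rule satisfies Equation (1).

Set $H_{m,0}\equiv0$ and $H_{m,m+1}\equiv1$, and let $H_\rho$ be the average of $H_{m,k}$ over the rank. The expected size of the rule is $S(\rho)=\mathbb EH_\rho(U')$. To *pad a rule by $p$* is to predict $\mathcal Y$ with probability $p$ and follow the rule otherwise.

Our predictor chooses a rule from pilot data using two tools.

### 5.1 Interval Estimates

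Take $N$ real scores with empirical distribution function $\hat F$, and independent decoy scores $R'_1,\dots,R'_N$. With $\Delta=\sqrt{\ln N/N}$, define
$$\underline S(\rho)=\frac1N\sum_{i=1}^NH_\rho\big(\hat F(R_i')+\Delta\big)-\Delta,\qquad
\overline S(\rho)=\frac1N\sum_{i=1}^NH_\rho\big(\hat F(R_i')-\Delta\big)+\Delta.$$
These adapt the interval estimates of Dhillon et al. [2024]. Their width is at least $2\Delta$, so they cannot resolve differences of order $N^{-3/4}$.

### 5.2 Linearity Test

If the size curve is nearly linear around $q$, then rules of coverage $q$ whose thresholds concentrate there have nearly equal size. Linearity can be checked to finer precision than the sizes themselves can be estimated.

Take $m$ real and $m$ decoy scores, all independent, with empirical distribution functions $\hat F$ and $\hat F'$. They *pass the test* if there are $a\in\mathbb R$ and $\beta\in[0,1/\alpha]$ such that, at every threshold $r$,
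$$|\hat F'(r)-a-\beta\hat F(r)|\le Km^{-3/4}\big(1+m(\hat F(r)-q)^2\big).\tag{4}$$
This is a linear feasibility problem in two variables. Its properties are proved in Appendix A.3.

**Lemma 3 (Linearity test).** *There are $K,C_1\ge1$, depending only on $\alpha$, such that the probability $\pi$ of passing has the following properties.*

1. *For every $P$ and $m$, there is $\bar\beta\in[0,1/\alpha]$ such that, for all $u\in\mathbb R$,*
$$\pi\,|s(u)-s(q)-\bar\beta(u-q)|\le C_1m^{-3/4}\big(1+m(u-q)^2\big).$$
2. *If Equation (3) holds with $b\le1/\alpha$, and $m\ge\kappa^4$, then $\pi\ge0.9$.*

### 5.3 The Predictor

Set
$$N_j=2^j,\qquad \Delta_j=\sqrt{\ln N_j/N_j},\qquad w_j=\frac{80C_1}{\alpha}N_j^{-3/4}.$$
Let $j_0$ be a sufficiently large constant depending only on $\alpha$. The even-indexed observations are the pilot data, and the odd-indexed ones are the calibration data.

The initial rule $\rho_{j_0}$ is the rule with $m=0$ and $\mathbb P\{k=1\}=q$, padded by $1/2$. Each epoch $j>j_0$ uses the next $2N_j$ pilot observations to form $N_j$ real and $N_j$ decoy scores, and computes $\underline S$ and $\overline S$ from them. It considers two candidates, both with $m=N_j$:

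- $L_j$ rounds $q(N_j+1)$ to an adjacent integer rank, randomly and without bias, and is padded by $w_j$.
- $G_j$ is a minimizer of $\overline S$ over rules with $m=N_j$, padded by $9\Delta_j/\alpha^2$.

Starting from $\rho=\rho_{j-1}$, the epoch performs two updates and calls the result $\rho_j$.

1. Replace $\rho$ by $L_j$ if the epoch's scores pass the test, $\overline S(L_j)\le1-\alpha/2$, and at least one of the following holds:
   - (a) $\overline S(L_j)\le\underline S(\rho)$;
   - (b) $\rho=L_i$, and when the scores are split into $2^{j-i}$ blocks of $N_i$ real and $N_i$ decoy scores, at least half of the blocks pass the test.
2. Replace the current rule $\rho$ by $G_j$ if $\overline S(G_j)\le\underline S(\rho)$.

For $n<8N_{j_0}$, predict $\mathcal Y$. For $8N_j\le n<16N_j$ with $j\ge j_0$, apply $\rho_j$ to the first $m$ calibration observations, with additional padding
$$\eta_j=1-\prod_{l>j}(1-w_l).$$
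The proof of the following result is in Appendix A.4.

**Theorem 4 (Matching upper bound).** *This predictor is conformal and monotone. Moreover, with $C$ depending only on $\alpha$:*

1. *For every $P$ and $n\ge2$,*
$$S_n(P)\le\inf_mS_m^{\rm split}(P)+C\sqrt{\ln n/n},$$
*where $S^{\rm split}_m$ is the expected size of split conformal prediction with $m$ calibration data.*
2. *For every regular $P$,*
$$\limsup_{n\to\infty}\;n^{3/4}\big(S_n(P)-s(q)\big)\le C.$$

Part 2 applies to every member of the families in Section 4 with $|\mathcal Y|<\infty$. There, Theorems 1 and 4 match up to a constant factor.

## 6 CONCLUSIONS

A vendor can promise both coverage and that more data will never increase the expected set size. In smooth problems, the second promise raises the best excess size from $O(1/n)$ to order $n^{-3/4}$, and no distribution-free method improves this exponent.

Our construction is meant to identify the optimal rate, and its constants are too large for direct use. We leave open an upper bound for label spaces of infinite measure, and whether validity for i.i.d. data alone allows a subpolynomial gain.

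## A PROOFS

The letter $C$ denotes a constant that may change from line to line. It depends only on $\alpha$ and, in Appendices A.1 and A.2, on the family. We use the DKW inequality [Massart, 1990]: the empirical distribution function of $m$ i.i.d. real variables has uniform error above $x$ with probability at most $2e^{-2mx^2}$.

### A.1 Proof for Theorem 1

**Step 1: size under a perturbation.** Fix $\sigma$ and drop it from the notation. Let $\mu=P_X\otimes dy$. Let $\varphi(x,y)=\varphi_k(Z_{1:k};x,y)$ be the probability, over the predictor's randomization, that $y\in\hat C_k(x;Z_{1:k})$. Define
$$\mathcal E=\int(\varphi-1_{C^*})(\lambda-p)\,d\mu,\qquad
\mathcal O=\frac1{(k+1)!}\sum_\tau\varphi_k(Z_{\tau(1)},\dots,Z_{\tau(k)};Z_{\tau(k+1)})-q,$$
where $\tau$ ranges over permutations. The integrand of $\mathcal E$ is non-negative. Applying Equation (1) to a random permutation of a fixed sequence gives $\mathcal O\ge0$. By the definition of $\mathcal E$,
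$$\lambda\int\varphi\,d\mu=\lambda S^*-q+\mathcal E+\int\varphi\,dP.\tag{5}$$

A *window* is a set $B=C^*_{\sigma_2}\setminus C^*_{\sigma_1}$ with $\sigma_1<\sigma_2$. Put $h=P(B)$. Let $Q_\theta$ have density $e^{\theta1_B}/D_\theta$ with respect to $P$, where $D_\theta=1+(e^\theta-1)h$. Write $\mathbb E_\theta$ for expectation under i.i.d. sampling from $Q_\theta$. The coverage under $Q_\theta$ is $q+\mathbb E_\theta\mathcal O$, so
$$D_\theta(q+\mathbb E_\theta\mathcal O)=\mathbb E_\theta\Big[\int\varphi\,dP+(e^\theta-1)\int_B\varphi\,dP\Big].\tag{6}$$

Define a statistic $\Psi\in[0,1]$ by
$$\Psi=\begin{cases}\dfrac1h\displaystyle\int_B\varphi\,dP&\text{for regression},\\[2ex]
\dfrac1h\displaystyle\int_B\big[(1-\lambda)\varphi(x,y)+\lambda(1-\varphi(x,-y))\big]dP&\text{for classification}.\end{cases}$$
In the classification case, $\lambda\in(1/4,1/2)$. Set
$$\psi_k(\theta)=\mathbb E_\theta\Psi,\qquad W_k(\theta)=\mathbb E_\theta\mathcal E+D_\theta\mathbb E_\theta\mathcal O\ge0.$$
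In particular, $W_k(0)=\lambda(S_k(P)-S^*)$.

For regression, $S_k(Q_\theta)=\mathbb E_\theta\int\varphi\,d\mu$. Equations (5) and (6) give
$$\lambda S_k(Q_\theta)=c(\theta)+W_k(\theta)-(e^\theta-1)h\,\psi_k(\theta),$$
with $c(\theta)$ independent of $k$. For classification, the perturbation also changes the feature distribution, and
$$D_\theta S_k(Q_\theta)=\mathbb E_\theta\Big[\int\varphi\,d\mu+(e^\theta-1)\int_B\big(\varphi(x,y)+\varphi(x,-y)\big)dP\Big].$$
The same identity therefore holds for $\lambda D_\theta S_k(Q_\theta)$, with a different $c(\theta)$. In both cases, monotonicity gives
$$W_l(\theta)\le W_k(\theta)+(e^\theta-1)h\big(\psi_l(\theta)-\psi_k(\theta)\big),\qquad l\ge k.\tag{7}$$

**Step 2: change in the inclusion probability.** Let $n$ be a large power of $4$ and suppose $h\sqrt n\in[1/4,1]$. Put
$$\theta_k=(kh)^{-1/2},\qquad A_k=k^{-1/2}\min(k,n)^{-1/4}.$$
Then $\theta_kh\le A_k$ for all $k$, and $\theta_kh\ge A_k/2$ for $k\ge n$. For $|\theta|\le1$ we have $|\theta|/2\le|e^\theta-1|\le2|\theta|$. For $|\theta|\le1/2$,
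$$\chi^2(Q_\theta\|P)=\frac{D_{2\theta}}{D_\theta^2}-1=\frac{h(1-h)(e^\theta-1)^2}{D_\theta^2}\le2h\theta^2.\tag{8}$$
Pinsker's inequality then gives $|\psi_l(\theta)-\psi_l(0)|\le|\theta|\sqrt{lh}$.

Apply Equation (7) with $l=4k$ and $\theta=\pm t\theta_k$, and use $W_{4k}\ge0$. For $k\ge n$ and $0<t\le1$, the two signs give
$$|\psi_{4k}(0)-\psi_k(0)|\le3t+\frac{4\max_\pm W_k(\pm t\theta_k)}{tA_k}.\tag{9}$$

If $W_k(0)\to0$, then $\mathbb E_0\mathcal E\to0$. Since $P\{p=\lambda\}=0$, this implies $\mathbb E_0\int|\varphi-1_{C^*}|\,dP\to0$. Hence $\psi_k(0)\to\psi_\infty$, the value of $\Psi$ at $\varphi=1_{C^*}$.

**Step 3: small excess size persists under perturbation.** Let $\varepsilon\le1/100$, and assume
$$W_k(0)\le\varepsilon k^{-3/4}\quad\text{for all }k\ge N.\tag{10}$$
We show that, once $n$ exceeds a threshold depending only on $N$,
$$|\psi_n(0)-\psi_\infty|\le250\,\varepsilon^{1/4}.\tag{11}$$

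Let $J_k$ count the first $k$ observations that fall in $B$. Then
$$D_\theta^kW_k(\theta)=\mathbb E_0[\mathcal Ee^{\theta J_k}]+\mathbb E_0[\mathcal Oe^{\theta J_{k+1}}].$$
Since $\mathcal E,\mathcal O\ge0$, the Cauchy–Schwarz inequality and Equation (8) give
$$W_k(\theta)^2\le e^2\,W_k(0)\,W_k(2\theta),\qquad|\theta|\le\theta_k\le1/2.\tag{12}$$

Let $y_k=A_k^{-1}\sup_{|\theta|\le\theta_k}W_k(\theta)$. Let $k_0$ be the smallest power of $4$ with $k_0h\ge1$. Then $\sqrt n\le k_0\le16\sqrt n$, and we may assume $k_0\ge N$.

Take a power of four $k\ge4k_0$. We have $2\theta_k=\theta_{k/4}\le1$ and $A_{k/4}\le3A_k$. Equation (7) thus gives $W_k(2\theta)\le(3y_{k/4}+4)A_k$ for $|\theta|\le\theta_k$. Substituting into Equation (12),
$$y_k^2\le e^2\varepsilon\,\min(1,n/k)^{1/4}\,(3y_{k/4}+4).\tag{13}$$
In particular, $\max(y_k,1)\le\max(y_{k/4},1)^{1/2}$.

For $|\theta|\le1$, bounding the likelihood ratio gives $W_N(\theta)\le e^{2N+1}$. Equation (7) then gives $y_{k_0}\le(e^{2N+1}+2)n$. Taking repeated square roots, every power of four $k\ge n/4$ satisfies
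$$y_k\le\big((e^{2N+1}+2)n\big)^{8n^{-1/4}}\le2$$
when $n$ is large. Equation (13) now yields $y_k^2\le74\varepsilon(n/k)^{1/4}$ for $k=n,4n,16n,\dots$.

Take $t=(74\varepsilon)^{1/4}(n/k)^{1/16}$ in Equation (9). Since $y_k\le t^2$, its right-hand side is at most $7t$. Summing over these $k$ proves Equation (11), because $7\cdot74^{1/4}/(1-4^{-1/16})<250$.

**Step 4: two nearby parameters.** Let $\Sigma_N$ be the set of $\sigma$ satisfying Equation (10). We show that it is finite when $\varepsilon$ is a sufficiently small constant, independent of $N$. Otherwise it contains pairs $\sigma<\sigma'$ that are arbitrarily close.

At $t=t_\sigma$, the function $P_\sigma\{R<t\}$ has a positive derivative in $t$ and a negative derivative in $\sigma$. Hence $t_\sigma$ is smooth with positive derivative. The window $B=C^*_{\sigma'}\setminus C^*_\sigma$ therefore has $h=P_\sigma(B)\asymp\sigma'-\sigma$. For sufficiently close pairs, the explicit densities give
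$$\chi^2(P_{\sigma'}\|P_\sigma)\le Ch^2,\qquad P_{\sigma'}(B)/h\in[3/4,3/2].$$
Choose a power of four $n$ with $h\sqrt n\in(1/3,2/3]$. Equation (11) then applies to $B$ under both distributions.

Let $\Psi$ and $\Psi'$ be the two corresponding statistics at sample size $n$, and put $\delta=250\varepsilon^{1/4}$. The limit $\psi_\infty$ is $0$ under $P_\sigma$ and at least $1/2$ under $P_{\sigma'}$. Thus
$$\mathbb E_{P_\sigma}\Psi\le\delta,\qquad\mathbb E_{P_{\sigma'}}\Psi'\ge1/2-\delta.$$
The weights defining the two statistics have bounded ratios, so $\Psi'\le C\Psi$. By Cauchy–Schwarz,
$$\tfrac12-\delta\le C\,\mathbb E_{P_{\sigma'}}\Psi\le C\big((1+Ch^2)^n\,\mathbb E_{P_\sigma}\Psi\big)^{1/2}\le C\sqrt\delta.$$
This is false for small $\varepsilon$.

Hence $\bigcup_N\Sigma_N$ is countable, and the theorem follows with $c=\varepsilon/\max_\sigma\lambda_\sigma$. ∎

### A.2 Proof for Theorem 2

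Validity for i.i.d. data gives $\mathbb E_\theta\mathcal O\ge0$, although $\mathcal O$ itself may be negative. Steps 1, 2 and 4 need no more than this, so we only replace Step 3.

Fix $N$ and a rational $\gamma\in(0,1/100]$, and assume $W_k(0)\le k^{-3/4-\gamma}$ for $k\ge N$. We show that $|\psi_n(0)-\psi_\infty|\to0$, uniformly over such $\sigma$ and over windows with $h\sqrt n\in[1/4,1]$. Step 4 then shows that only finitely many $\sigma$ satisfy the assumption. A countable union over $N$ and $\gamma$ finishes the proof. Below, $n$ is large in terms of $N$ and $\gamma$.

**A polynomial parametrization.** Write $dQ_\theta/dP=1+ag$, where $g=(1_B-h)/(1-h)$. Then $e^\theta-1=a/(1-h-ah)$, and $|a|\le2|\theta|$ for $|\theta|\le1$. Define the polynomial $f_k(a)=\mathbb E_\theta[\mathcal E+\mathcal O]$. Its integrand is bounded because $|\mathcal Y|<\infty$.

For $|a|\le1/2$, $f_k(a)$ is non-negative and within a factor $2$ of $W_k(\theta)$. Equation (7) implies
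$$f_l(a)\le4f_k(a)+4|a|h,\qquad l\ge k.\tag{14}$$

**An initial bound.** Since $\mathbb E_0|g|=2h$, differentiating the product measure twice gives $|f_k''|\le Ck^2h^2$. Therefore
$$f_k(a)\le f_k(a)+f_k(-a)\le2k^{-3/4}+Ck^2h^2,\qquad k\ge N.$$
Taking $k=\lceil h^{-8/11}\rceil$ and using Equation (14), we obtain
$$f_l(a)\le Cn^{-3/11},\qquad l\ge4/h,\ |a|\le1/2.\tag{15}$$

**A bound near zero.** For $k\ge4/h$, let $M_k=\sup_{|a|\le\theta_k}f_k(a)$. Under $P$, products of $g(Z_i)$ over distinct index sets are orthogonal. By Cauchy–Schwarz, the degree-$d$ term of $f_k$ is bounded on $[-\theta_k,\theta_k]$ by
$$C\binom{k+1}{d}^{1/2}(2h\theta_k^2)^{d/2}\le\frac{C\,2^d}{\sqrt{d!}}.$$
Hence the truncation $T$ of $f_k$ at degree $d=\lceil\ln k\rceil$ has error at most $k^{-2}$ there.

Markov's polynomial inequality states that $\|T'\|_\infty\le d^2\|T\|_\infty/r$ on $[-r,r]$ for polynomials of degree at most $d$. Apply it twice to bound $T(a)+T(-a)-2T(0)$. Using $f_k(-a)\ge0$, we get
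$$f_k(a)\le3k^{-3/4-\gamma}+(a/\theta_k)^2\lceil\ln k\rceil^4M_k,\qquad|a|\le\theta_k.\tag{16}$$

**Iteration.** Put $k'=\lceil k^{1-\gamma}\rceil$, so that $(k')^{-3/4-\gamma}\le k^{-3/4}\le A_k$. If $k'\ge4/h$, Equations (14) and (16) give
$$M_k\le16A_k+4\frac{k'}k\lceil\ln k\rceil^4M_{k'}\le16A_k+\frac12\Big(\frac{k'}k\Big)^{0.99}M_{k'}.$$
Start at any $k\ge n$ and iterate until reaching an index $l\ge4/h$ with $l'<4/h$. This index satisfies $l^{0.99}\le16\sqrt n$. Since $A_{k'}\le(k/k')^{3/4}A_k$, Equation (15) gives
$$M_k\le32A_k+Cn^{1/2-3/11}k^{-0.99}\le CA_k.$$

By Equation (16), $W_k(\pm t\theta_k)\le C(k^{-\gamma}+t^2\ln^4k)A_k$ for $t\le1/2$. With $t=k^{-\gamma/2}$, the right-hand side of Equation (9) is at most $Ck^{-\gamma/2}\ln^4k$. Its sum over $k=n,4n,16n,\dots$ tends to zero. ∎

### A.3 Proof for Lemma 3

Let $\hat G$ and $\hat s$ be the empirical distribution functions of the transformed real and decoy scores $U_i$ and $U_i'$. Almost surely, the transformation by $F$ preserves the interleaving of the two samples. Equation (4) is therefore equivalent to the same inequality for the pairs $(\hat G(u),\hat s(u))$, $u\in[0,1]$, and their left limits. Write $x=|u-q|$ and $\omega=1+mx^2$.

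**Part 2.** For $m$ i.i.d. variables and an interval $J$ of probability $p$,
$$\mathbb E\sup_{I\subseteq J}\big(\hat{\mathbb P}(I)-\mathbb P(I)\big)^2\le Cp/m,$$
where the supremum is over intervals. To see this, condition on the number $\nu$ of points in $J$. DKW bounds the mean square of $\sup_I|m\hat{\mathbb P}(I)-\nu\mathbb P(I)/p|$ by $C\nu$. Then use $\mathbb E\nu=mp$ and $\operatorname{Var}\nu\le mp$.

Let $J_l=\{u:|u-q|\le2^l/\sqrt m\}$ for $l\ge0$. By Equation (3), both $U$ and $U'$ fall in $J_l$ with probability at most $C4^l/\sqrt m$. Chebyshev's inequality and a union bound show that, with probability at least $1-C/K_0^2$, both empirical measures have error at most $K_04^lm^{-3/4}$ on all subintervals of every $J_l$.

Choose $\beta=b$ and $a=\hat s(q)-b\hat G(q)$. The smallest $l$ with $u\in J_l$ satisfies $4^l\le4\omega$. Using also $\kappa\le m^{1/4}$,
$$|\hat s(u)-a-b\hat G(u)|\le(1+8K_0/\alpha)\,m^{-3/4}\omega,$$
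and likewise for left limits.

With probability at least $1-2e^{-8}$, we also have $\sup_{u\in[0,1]}|\hat G(u)-u|\le2/\sqrt m$. In that case $\omega\le9+2m(\hat G(u)-q)^2$. Taking $K_0$ large and $K=9(1+8K_0/\alpha)$ proves Part 2.

**Part 1.** Let $I$ be the indicator of passing. On that event, let $\beta$ be the smallest feasible slope. Fix $u\in[0,1]$ and put
$$d=s(u)-s(q),\qquad\hat d=\hat s(u)-\hat s(q),\qquad\hat g=\hat G(u)-\hat G(q).$$
Apply the test inequality at $u$ and at $q$, and use $\mathbb E(\hat G(u)-q)^2\le x^2+1/(4m)$. This gives
$$\mathbb E\big[I\,|\hat d-\beta\hat g|\big]\le3Km^{-3/4}\omega.\tag{17}$$
The binomial variance gives
$$\mathbb E|\hat g-(u-q)|\le\sqrt{x/m}\le m^{-3/4}\omega.\tag{18}$$

It remains to bound $\hat d-d$ without assuming that $d$ is small. Let $V=|\hat d-d|\sqrt{m/|d|}$, with $V=0$ if $d=0$. Then $\mathbb EV^2\le1$ and $\sqrt{|d|}\le\sqrt{|\hat d|}+V/\sqrt m$. Hence
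$$|\hat d-d|\le V\sqrt{|\hat d|/m}+V^2/m.$$
Equation (17) and $\mathbb E|\hat g|=x$ imply $\mathbb E[I|\hat d|]\le Cm^{-1/2}\omega$. By Cauchy–Schwarz,
$$\mathbb E\big[I\,|\hat d-d|\big]\le Cm^{-3/4}\omega.\tag{19}$$

Equations (17)–(19) yield $\mathbb E[I\,|d-\beta(u-q)|]\le Cm^{-3/4}\omega$. If $\pi>0$, Jensen's inequality gives the claim with $\bar\beta=\mathbb E[\beta\mid I=1]$. If $\pi=0$, the claim is trivial.

Finally, for $u\notin[0,1]$ we have $x\ge\min(q,\alpha)$. The left-hand side of the claim is then at most $1+x/\alpha\le Cx^2$, which suffices. ∎

### A.4 Proof for Theorem 4

**Step 1: coverage.** Epochs up to $j$ use at most $4N_j$ pilot observations, and $\rho_j$ needs at most $N_j$ calibration observations. The predictor is therefore well defined. Given the pilot data, the calibration and test data remain exchangeable. Every rule has coverage at least $q$, so Equation (1) holds.

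Under i.i.d. sampling, write $v_j=\mathbb ES(\rho_j)$. For $8N_j\le n<16N_j$,
$$1-S_n(P)=(1-\eta_j)(1-v_j),\qquad\eta_j\le CN_j^{-3/4}.\tag{20}$$

**Step 2: basic estimates.** Let $E_j$ be the event that both transformed samples in epoch $j$ have empirical distribution functions within $\Delta=\Delta_j$ of the truth. By DKW, $\mathbb P(E_j^c)\le4N_j^{-2}$.

Each $H_\rho$ is non-increasing with values in $[0,1]$, and so is a mixture of indicators of half-lines. On $E_j$, all rules therefore satisfy
$$\mathbb EH_\rho(U'+2\Delta)-2\Delta\le\underline S(\rho)\le S(\rho)\le\overline S(\rho)\le\mathbb EH_\rho(U'-2\Delta)+2\Delta.\tag{21}$$
For $1\le k\le m$, note that $\mathbb EH_{m,k}(U'+t)=\mathbb Es(U_{(k)}-t)$.

Let $T_i$ be the variable $U_{(k)}$ for the unpadded version of $L_i$, and put $c_i=\mathbb Es(T_i)$. Then $\mathbb ET_i=q$, $\operatorname{Var}T_i\le1/N_i$, and $S(L_i)=c_i+w_i(1-c_i)$. Let $\pi_i$ be the passing probability for $m=N_i$, and put $d_i=|c_i-s(q)|$. Lemma 3 gives
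$$\pi_id_i\le2C_1N_i^{-3/4}.\tag{22}$$

**Step 3: monotonicity.** Condition on $\rho_{j-1}$. On $E_j$, only a replacement under condition (b) can increase the size. Suppose $\rho_{j-1}=L_i$ and such a replacement is possible on $E_j$. Then $c_j\le S(L_j)\le1-\alpha/2$. Since $w_i-w_j\ge0.4w_i$,
$$\begin{aligned}S(L_j)-S(L_i)&=(1-w_i)(c_j-c_i)-(w_i-w_j)(1-c_j)\\&\le d_j+\big(d_i-16C_1N_i^{-3/4}\big)_+.\end{aligned}$$

With $r=2^{j-i}$, the replacement has probability at most $\min\{\pi_j,(4\pi_i)^{r/2}\}$. By Equation (22), the first term contributes at most $2C_1N_j^{-3/4}$ in expectation. The second term vanishes if $\pi_i\ge1/8$. Otherwise it contributes at most
$$(4\pi_i)^{r/2}d_i\le16C_1\,2^{-r/2}r^{3/4}N_j^{-3/4}\le16C_1N_j^{-3/4}.$$
Adding $\mathbb P(E_j^c)$, we obtain $v_j\le v_{j-1}+19C_1N_j^{-3/4}$.

Since $v_{j_0}=1-\alpha/2$, a large $j_0$ ensures $v_j\le1-\alpha/4$ for all $j$. Therefore $1-v_j\ge(1-w_j)(1-v_{j-1})$. As $(1-\eta_j)(1-w_j)=1-\eta_{j-1}$, Equation (20) proves monotonicity.

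**Step 4: a benchmark.** Define
$$s^*=\inf\big\{\mathbb E[s(T)1\{T>0\}]:T\text{ random in }[0,1],\ \mathbb ET=q\big\}.$$
Then $s^*\le\min\{q,s(q)\}$. This is the value at $q$ of the greatest convex minorant of $s(u)1\{u>0\}$ on $[0,1]$. Let $\ell$ be a supporting line of that minorant at $q$. Since $\ell(0)\le0\le\ell(q)$ and $\ell(1)\le1$, its slope lies in $[0,1/\alpha]$. Also $\ell\le s$ on $(-\infty,1]$.

It follows that $\mathbb EH_{m,k}(U'+t)\ge\ell(k/(m+1)-t)$ for all ranks $k$ and all $t\ge0$. Taking $t=0$, every rule has size at least $s^*$. In particular, $s^*\le\inf_mS_m^{\rm split}$. Taking $t=2\Delta$, any rule padded by $p$ satisfies, on $E_j$,
$$\underline S(\rho)\ge s^*+\alpha p-4\Delta/\alpha.\tag{23}$$

Next choose $T$ within $\Delta$ of the infimum, and use $m=N_j$ and $k=\lfloor N_j(T-3\Delta)_+\rfloor$. This has coverage at least $q-4\Delta$, so padding by $4\Delta/\alpha$ turns it into a rule. When $k\ge1$, Hoeffding's inequality gives $U_{(k)}+2\Delta\le T$ with probability at least $1-N_j^{-2}$. By Equation (21), this rule has $\overline S\le s^*+8\Delta/\alpha$ on $E_j$. Consequently, on $E_j$,
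$$S(G_j)\le\overline S(G_j)\le s^*+17\Delta/\alpha^2.\tag{24}$$

**Step 5: arbitrary distributions.** After the second update, either $\rho_j=G_j$ or $\underline S(\rho_j)<\overline S(G_j)$. On $E_j$, Equations (23) and (24) show that the padding of $\rho_j$ is at most $21\Delta_j/\alpha^3$. This excludes the initial rule and leaves two cases.

If $\rho_j=G_i$, then $\Delta_i\le3\Delta_j/\alpha$, so $j-i\le C$. All the corresponding events $E_i$ hold except with probability $CN_j^{-2}$. On those events, Equation (24) gives $S(\rho_j)\le s^*+C\Delta_j$.

If $\rho_j=L_i$, then $w_i\le C\Delta_j$. Equations (21) and (24) give $\mathbb Es(T_i-2\Delta_j)\le s^*+C\Delta_j$. Applying Lemma 3 at $T_i$ and at $T_i-2\Delta_j$,
$$S(L_i)\le s^*+C\Delta_j+\frac{4C_1}{\pi_i}N_i^{-3/4}(1+N_i\Delta_j^2).$$
The rule $L_i$ can only be adopted by passing the test in epoch $i$, so $\mathbb P\{\rho_j=L_i\}\le\pi_i$. The last term thus contributes in expectation at most
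$$4C_1\sum_{i\le j:\,w_i\le C\Delta_j}\big(N_i^{-3/4}+N_i^{1/4}\Delta_j^2\big)\le C\Delta_j.$$

Hence $v_j\le s^*+C\Delta_j$. By Equation (20),
$$S_n(P)\le s^*+C\sqrt{\ln n/n},\tag{25}$$
where small $n$ are covered by enlarging $C$. This proves Part 1.

**Step 6: regular distributions.** If $s^*<s(q)$, Part 2 follows from Equation (25). Suppose $s^*=s(q)$. Then $\ell$ is tangent to $s$ at $q$, so $b\le1/\alpha$. By Lemma 3, there is $i_0$ such that $\pi_i\ge0.9$ for all $i\ge i_0$.

For large $j$, Equations (3) and (21) give, on $E_j$,
$$\overline S(L_j)\le s^*+5\Delta_j/\alpha\le1-\alpha/2.$$
If $\rho_{j-1}=L_i$ with $i\ge i_0$, condition (b) holds with probability at least $0.8$, by Markov's inequality for the fraction of failing blocks. For large $j$, every other possible $\rho_{j-1}$ has padding at least $9\Delta_j/\alpha^2$. Condition (a) then holds on $E_j$, by Equation (23).

The epoch's own test passes with probability at least $0.9$. Whatever the past, the first update therefore selects $L_j$ with probability at least $1/2$. On $E_j$, the second update does not increase the size. Since $S(L_j)-s^*\le w_j+\kappa/N_j$ and every rule has size at least $s^*$,
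$$v_j-s^*\le\tfrac12(v_{j-1}-s^*)+w_j+\kappa N_j^{-1}+4N_j^{-2}.$$
Multiplying by $N_j^{3/4}$ gives a recursion with contraction factor $2^{-1/4}$, so
$$\limsup_{j\to\infty}\;N_j^{3/4}(v_j-s^*)\le\frac{80C_1}{\alpha(1-2^{-1/4})}.$$
Equation (20) completes the proof of Part 2. ∎
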